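\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\title{Per-Server Read and Update Regions of Robust Dynamic Coded Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Robust Dynamic Coded Distributed Storage (RDCDS) with the traffic of each server counted separately. Zhao, Jia and Jia found the optimal update threshold and the optimal total download and upload costs when $S$ of $N$ servers can store only $1/K_c$ of the message. In their setting, provided that both operations tolerate at least one dropout, we determine exactly which per-server download and upload vectors are available to schemes that attain these optima. One linear code achieves all of these vectors, up to arbitrarily fine rounding. For arbitrary rational storage capacities, the construction achieves a pair of regions neither of which can be enlarged without shrinking the other. Under the same proviso, we also determine exactly which dropout sets a cost-optimal scheme can tolerate. Finally, for $S<K_c$ and with no assumption on total costs, we find the exact joint region of one read and one update that has no security requirement.
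\end{abstract}

\section{Introduction}
In Robust Dynamic Coded Distributed Storage (RDCDS), a message is kept in coded form at $N$ servers, some of which may be unavailable in any time slot. A read operation recovers the message from any $R_r$ or more servers. An update operation adds an increment to the message, hides the increment from any $X$ servers, and leaves the unavailable servers untouched. Users know nothing about earlier dropouts. Jia and Jia \cite{JJ} introduced the problem and found the optimal update threshold, download cost and upload cost for equal storage capacities. Zhao, Jia and Jia \cite[Theorem 1]{ZJJ} did the same when $S$ servers can store $1/K_c$ of the message and the others are unconstrained. Their optimal costs are the smallest coordinate sums over two polyhedra of per-server loads, and their scheme attains a minimizer of each.

The total is the wrong objective when links differ in speed or price. In this work we ask which load \emph{vectors} are achievable. The two polyhedra of \cite{ZJJ} are the natural guess, but for $1\le S<K_c$ no scheme achieves both. The reason is a bound that couples the operations. If an update sends $u_n$ to Server $n$ and a later read takes $d_n$ from it, in units of the message size, then
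\[
\sum_{n\notin\cX}\min(d_n,u_n)\ge 1
\]
for every set $\cX$ from which the increment was hidden. We match this bound in three ways.

First, Theorem \ref{thm:main} gives, for arbitrary rational capacities, a maximal pair of read and update regions and one code that achieves both up to rounding. In the setting of \cite{ZJJ}, if both operations tolerate a dropout, these are the exact regions of the schemes that attain \cite[Theorem 1]{ZJJ}. Second, Theorem \ref{thm:drop} replaces the dropout thresholds by weighted thresholds, in which a sufficiently small server counts as a fraction of a dropout. Under the same proviso, these are exact for cost-optimal schemes. Third, for $S<K_c$, Theorem \ref{thm:pair} drops cost-optimality and gives the full tradeoff between one read and one update with $X=0$.

Several ingredients have antecedents. Reading equal-length parts of the shares of a variable number of servers is the subject of communication-efficient secret sharing \cite{HLKB,BE} and flexible storage codes \cite{LWLJ}. Universally decodable matrices \cite{GV} allow prefixes of unequal lengths, without secrecy or updates. Our coupling bound is an entropic, per-server form of the intersection condition for quorums \cite{Gif} and read-write codes \cite{MS}, and its proof conditions on the earlier storage as in \cite{JJ,ZJJ}. Our code carries information forward to later symbols, as staircase codes do \cite{BE,JJ}, and uses noise to cancel the increment at dropout servers, as in \cite{JJaf,JJ}. It replaces the fixed replication pattern of a staircase by a generic linear state of prescribed dimension. We analyze it with the polynomial method of network coding \cite{KM}.

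{\it Notations:} We write $[N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$. Inequalities, ceilings and the minimum $\wedge$ act on vectors entrywise, with scalars read as constant vectors. The vector $\bv_{\setminus\cT}$ is $\bv$ with the entries in $\cT$ set to zero. For $\bv\in[0,\infty]^N$ and real $k\ge0$, let
\begin{align}\label{eq:Sigma}
\Sigma_k(\bv)=\sup_{y\ge0}\Big(\sum_{n\in[N]}\min(v_n,y)-ky\Big).
\end{align}
For integer $k$ this equals $\min_{|\cT|\le k}\sum_{n\notin\cT}v_n$, the sum left after deleting the $k$ largest entries. Indeed, each such sum bounds the bracket, and equality is reached as $y$ tends to the $(k+1)$-th largest entry.

\section{Problem Statement}
We use the model of \cite{JJ,ZJJ}, with a separate capacity for each server. At time slot $t$, the message $\mathbf W^{(t)}\in\mathbb F_q^L$ is recoverable from any $R_r$ of the stored variables $\mathbf S_n^{(t)}$, $n\in[N]$. In $q$-ary units, $H(\mathbf S_n^{(t)})\le\mu_nL$, where $\mu_n$ is a positive rational number or $\infty$. Put $E=N-R_r$. In each slot, the servers in a known set $\cD$ drop out, and one of two operations is executed. Dropout servers send nothing, receive nothing and keep their storage.
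\begin{itemize}
\item {\bf Read:} Server $n$ returns a function $\mathbf A_n^{(t)}$ of $\mathbf S_n^{(t)}$, and the answers determine $\mathbf W^{(t)}$. The message and the storage do not change. The \emph{load} of the read is the vector $\bd$ with $d_n=H(\mathbf A_n^{(t)})/L$.
\item {\bf Update:} The user holds a uniform $\bm\Delta^{(t)}\in\mathbb F_q^L$ and sends $\mathbf Q_n^{(t)}$ to Server $n$. The increment and the uploads are jointly independent of the current storage. Then $\mathbf S_n^{(t+1)}$ is a function of $(\mathbf S_n^{(t)},\mathbf Q_n^{(t)})$, and $\mathbf W^{(t+1)}=\mathbf W^{(t)}+\bm\Delta^{(t)}$. The update is \emph{$X$-secure} if $(\mathbf Q_n^{(t)})_{n\in\cX}$ is independent of $\bm\Delta^{(t)}$ whenever $|\cX|\le X$. Its \emph{load} is the vector $\bu$ with $u_n=H(\mathbf Q_n^{(t)})/L$.
\end{itemize}
The \emph{cost} of an operation is the sum of the entries of its load.

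A scheme offers finitely many read and update protocols. They are memoryless, so each must work after any sequence of the others. The system is in \emph{steady state} once every offered update protocol has been executed.

Fix an integer $\Omega\ge0$. Every scheme must offer a read for each $\cD$ with $|\cD|\le E$, and an $X$-secure update for each $(\cD,X)$ with $|\cD|+X\le\Omega$. Thus $N-\Omega+X$ available servers always suffice for an update. A scheme may offer further protocols, for other dropout sets or with other loads. We assume throughout that
\begin{align}\label{eq:feas}
\Sigma_{E+\Omega}(\bmu)\ge1,
\end{align}
which is necessary by \eqref{eq:basic} below. The \emph{partially constrained setting} of \cite{ZJJ} has $\mu_n=1/K_c$ for $n\le S$ and $\mu_n=\infty$ for $n>S$, with $K_c$ a positive integer. There $\Omega=R_r-\min(K_c,S+1)$, the largest value allowed by \eqref{eq:feas}.

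For integer $k$, define
\[
C_k(\cD)=\min\Big\{\sum_n v_n:\ \mathbf 0\le\bv\le\bmu_{\setminus\cD},\ \Sigma_k(\bv)\ge1\Big\}.
\]
The optimal costs in \cite[Theorem 1]{ZJJ} are $C_\Omega(\cD)$ for reads and $C_{E+X}(\cD)$ for updates. We call a scheme \emph{download-optimal} if, for each $|\cD|\le E$, it offers a read whose cost never exceeds $C_\Omega(\cD)$. We call it \emph{upload-optimal} if, for each $|\cD|+X\le\Omega$, it offers an $X$-secure update whose cost never exceeds $C_{E+X}(\cD)$. It is \emph{cost-optimal} if it is both.

\section{Main Results}
Let $F(x)=\sum_n\min(\mu_n,x)$. For real $k\in[0,E+\Omega]$, define the levels
\[
\lambda_k=\min\{x\ge0: F(x)-kx\ge1\},\qquad \lambda=\lambda_{E+\Omega}.
\]
They exist by \eqref{eq:feas}. For $(a,b)\in\{(E,\Omega),(\Omega,E)\}$, let
\begin{align}\label{eq:P}
\cP(a,b)=\big\{\bv\in\mathbb R_+^N:\ \Sigma_k(\bv\wedge\bmu\wedge\lambda_{a+k})\ge1\ \text{ for all real }k\in[0,b]\big\}.
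\end{align}
The read region and the update regions are
\[
\cP_r=\cP(E,\Omega),\qquad
\cP_u(X)=\{\bu\in\mathbb R_+^N:\ \bu_{\setminus\cX}\in\cP(\Omega,E)\text{ whenever }|\cX|\le X\}.
\]
We call the capacities \emph{aligned} if $(F(\mu_n)-1)/\mu_n$ is an integer whenever $\mu_n<\lambda$. The partially constrained setting is always aligned, because this ratio is $N-K_c$.

\begin{theorem}\label{thm:main}
Let $\bmu,E,\Omega$ satisfy \eqref{eq:feas}.
\begin{enumerate}
\item[(a)] {\bf Achievability.} There is a positive integer $\ell_0$ such that, for every multiple $\ell$ of $\ell_0$ and every prime power $q$, some cost-optimal linear scheme with a suitable message length $L$ has the following property. For every $\bd\in\cP_r$ it offers a read of load at most $\lceil\ell\bd\rceil/\ell$. For every $X$ and $\bu\in\cP_u(X)$ it offers an $X$-secure update of load at most $\lceil\ell\bu\rceil/\ell$.
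\item[(b)] {\bf Maximality.} If $\bd\notin\cP_r$, there is $\bu\in\cP_u(0)$ such that no scheme can execute an update of load at most $\bu$ and later a read of load at most $\bd$. If $\bu\notin\cP_u(X)$, there is $\bd\in\cP_r$ such that no scheme can execute an $X$-secure update of load at most $\bu$ and later a read of load at most $\bd$.
\item[(c)] {\bf Exactness.} Suppose that $E,\Omega\ge1$ and the capacities are aligned. Every steady-state read of an upload-optimal scheme has its load in $\cP_r$. Every $X$-secure update of a download-optimal scheme has its load in $\cP_u(X)$.
\end{enumerate}
\end{theorem}

The converse statements do not assume linearity. In the setting of \cite{ZJJ}, two inequalities describe each region.

\begin{corollary}\label{cor:partial}
In the partially constrained setting, $\lambda_k=1/(N-k)$ for $k\le N-K_c$, and $\lambda_k=(1-S/K_c)/(N-S-k)$ otherwise. Moreover,
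\begin{align*}
\cP_r&=\big\{\bd:\ \Sigma_k(\bd\wedge\bmu\wedge\lambda_{E+k})\ge1\text{ for }k=\Omega\text{ and }k=(R_r-K_c)^+\big\},\\
\cP_u(X)&=\big\{\bu:\ \Sigma_{k+X}(\bu\wedge\bmu\wedge\lambda_{\Omega+k})\ge1\text{ for }k=E\text{ and }k=(N-\Omega-K_c)^+\big\}.
\end{align*}
If $E,\Omega\ge1$, these are exactly the closures of the sets of load bounds that cost-optimal schemes can meet in steady state.
\end{corollary}

For the next result, give a set $\cT$ of servers the weight
\[
\kappa_a(\cT)=\sum_{n\in\cT}\min(1,\mu_n/\lambda_a)\le|\cT|.
\]

\begin{theorem}\label{thm:drop}
For any capacities satisfying \eqref{eq:feas}, aligned or not, the scheme of Theorem \ref{thm:main}(a) reads at cost at most $C_\Omega(\cD)$ whenever
\begin{align}\label{eq:dropr}
\kappa_E(\cD)\le E,
\end{align}
and executes an $X$-secure update at cost at most $C_{E+X}(\cD)$ whenever
\begin{align}\label{eq:dropu}
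\kappa_\Omega(\cD)+X\le\Omega.
\end{align}
No scheme has smaller costs in steady state. If $E,\Omega\ge1$, then \eqref{eq:dropr} is necessary for a read of any upload-optimal scheme, and \eqref{eq:dropu} is necessary for an $X$-secure update of any download-optimal scheme.
\end{theorem}

The last result makes no assumption on total costs.

\begin{theorem}\label{thm:pair}
Suppose that at least $E+\Omega+1$ servers are unconstrained, as in the partially constrained setting with $S<K_c$. Let $\bd,\bu\in\mathbb Q_+^N$. A scheme offering a read of load at most $\bd$ and an update with $X=0$ of load at most $\bu$ exists, for some $L$, if and only if
\begin{align}\label{eq:pair}
\Sigma_\Omega(\bd\wedge\bmu)\ge1,\qquad \Sigma_E(\bu\wedge\bmu)\ge1,\qquad \sum_n\min(d_n,u_n,\mu_n)\ge1.
\end{align}
\end{theorem}

\begin{remark}
Since $\kappa_a(\cD)\le|\cD|$, Theorem \ref{thm:drop} and the necessity of \eqref{eq:feas} contain \cite[Theorem 1]{ZJJ}. They can give strictly more resilience. For $S<K_c$, a constrained server has weight $\min\{1,\frac{\Omega+1}{K_c-S}\}$ in \eqref{eq:dropr} and $\min\{1,\frac{E+1}{K_c-S}\}$ in \eqref{eq:dropu}. With $(K_c,R_r,N,S)=(8,5,7,2)$, both weights are $1/2$. Reads and updates with $X=0$ then survive the loss of Servers $1,2,3$, although $E=\Omega=2$.
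\end{remark}

\begin{remark}
For $1\le S<K_c$, no scheme achieves both polyhedra of \cite{ZJJ}. Take $\cD=\emptyset$ and $X=0$. The read polyhedron contains the vector $\bd$ that equals $1$ on $\Omega+1$ unconstrained servers and $0$ elsewhere. The update polyhedron contains $\bu=\bmu\wedge\lambda_E$. Since $N-S=E+\Omega+1$, we have $\sum_n\min(d_n,u_n)\le(\Omega+1)\lambda_E<F(\lambda_E)-E\lambda_E=1$, contrary to Lemma \ref{lem:int} below.
\end{remark}

\begin{remark}\label{rem:ex}
Under the hypotheses of Theorem \ref{thm:main}(c), one code minimizes every nondecreasing function of the load among cost-optimal schemes, up to rounding. Consider the example $(K_c,R_r,N,S)=(6,5,7,2)$ of \cite{ZJJ}, where
\[
\cP_r=\{\bd:\ \Sigma_2(\bd\wedge\bmu\wedge\tfrac23)\ge1,\ \ \Sigma_0(\bd\wedge\bmu\wedge\tfrac29)\ge1\}.
\]
Let the link rates be $(1,1,1,12,12,12,12)$. The scheme of \cite{ZJJ} downloads at least $1/6$ from each of at least five servers, so a read takes time at least $1/6$. The vector $(\frac1{27},\frac1{27},\frac1{27},\frac49,\frac49,\frac49,\frac49)\in\cP_r$ takes time $1/27$. This is the minimum over $\cP_r$, because the second inequality forces $d_1+d_2+d_3\ge1/9$.
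\end{remark}

\section{Converse Proofs}
We begin with the bound that couples the two operations.

\begin{lemma}\label{lem:int}
If an $X$-secure update of load $\bu$ is executed at slot $\tau$ and a read of load $\bd$ at a slot $t>\tau$, then $\Sigma_X(\bd\wedge\bu)\ge1$.
\end{lemma}
\begin{proof}
The message is a function of the storage, and each update is independent of the current storage. So the joint law of the message and the storage after an update is determined by their law before it and by the law of the update. We may therefore replace the updates by copies that are independent of each other and of the initial storage. This changes no load and preserves correctness and security.

Let $\Gamma$ consist of the initial storage and the increments and uploads of all slots before $t$ other than $\tau$. Fix $\cX$ with $|\cX|\le X$, and write $\mathbf Q_\cX=(\mathbf Q_n^{(\tau)})_{n\in\cX}$. Each $\mathbf A_n^{(t)}$ is a function of $(\Gamma,\mathbf Q_n^{(\tau)})$. The answers determine $\mathbf W^{(t)}$, which together with $\Gamma$ determines $\bm\Delta^{(\tau)}$. By independence and security,
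\begin{align*}
L=H(\bm\Delta^{(\tau)}\mid\Gamma,\mathbf Q_\cX)
\le H\big((\mathbf A_n^{(t)})_{n\in[N]}\mid\Gamma,\mathbf Q_\cX\big)
\le\sum_{n\notin\cX}H(\mathbf A_n^{(t)}\mid\Gamma).
\end{align*}
The $n$-th term is at most $H(\mathbf A_n^{(t)})=d_nL$, and also at most $H(\mathbf Q_n^{(\tau)})=u_nL$.
\end{proof}

A read with dropout set $\cD$ has $\bd\le\bmu_{\setminus\cD}$. Any update can be followed by a read with any $E$ dropouts, and every steady-state read is preceded by an $\Omega$-secure update. Hence every $X$-secure update and every steady-state read satisfy
\begin{align}\label{eq:basic}
\Sigma_{E+X}(\bu\wedge\bmu)\ge1,\qquad \Sigma_\Omega(\bd)\ge1.
\end{align}
This proves the necessity of \eqref{eq:feas} and the cost lower bounds in Theorem \ref{thm:drop}. Together with Lemma \ref{lem:int}, it also proves the necessity of \eqref{eq:pair}.

\begin{lemma}\label{lem:water}
Let $k\ge0$ be an integer and let $\mathbf c=\bmu_{\setminus\cD}$ satisfy $\Sigma_k(\mathbf c)\ge1$. Let $\theta_k(\cD)$ be the least $x$ with $\sum_n\min(c_n,x)-kx\ge1$. Then $\mathbf c\wedge\theta_k(\cD)$ attains $C_k(\cD)=1+k\theta_k(\cD)$, and for $k\ge1$ it is the only minimizer.
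\end{lemma}
\begin{proof}
Write $\theta=\theta_k(\cD)$. The vector $\mathbf c\wedge\theta$ is feasible and has sum $1+k\theta$. For a feasible finite $\bv$, let $y$ attain \eqref{eq:Sigma}. Since $\bv\le\mathbf c$, we have $y\ge\theta$, and so
\[
\sum_nv_n\ge\sum_n\min(v_n,y)\ge1+ky\ge1+k\theta.
\]
For $k\ge1$, equality forces $y=\theta$ and $\bv\le\mathbf c\wedge\theta$. The two vectors then have the same sum, so they are equal.
\end{proof}

We next describe the shape of the regions, using the following fact. Let $g$ be continuous, concave and piecewise linear with $g(0)=0$, and let $\theta$ be the least point with $g(\theta)\ge1$. Then $g(\theta)=1$, and $g$ has positive slope throughout $[0,\theta]$.

Apply this to $F(x)-(E+\Omega)x$. It shows that at least $E+\Omega+1$ capacities are at least $\lambda$, and that $F(x)-kx$ is strictly increasing on $[0,\lambda]$ for every $k\le E+\Omega$. Consequently $k\mapsto\lambda_{a+k}$ is an increasing bijection from $[0,b]$ to $[\lambda_a,\lambda]$, characterized by
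\begin{align}\label{eq:level}
F(\lambda_{a+k})=1+(a+k)\lambda_{a+k}.
\end{align}
We call the $k$-th inequality in \eqref{eq:P} the \emph{constraint at level} $\lambda_{a+k}$.

Given $(a,b)$ and $\bv\in\mathbb R_+^N$, put $F_\bv(x)=\sum_n\min(v_n,\mu_n,x)$. Let $\theta_\bv$ be the least $x$ with $F_\bv(x)-bx\ge1$, or $\infty$ if there is none. If $\theta_\bv$ is finite, the same fact shows that $F_\bv(x)-bx$ has positive slope on $[0,\theta_\bv]$. In particular, more than $b$ servers then have $\min(v_n,\mu_n)\ge\theta_\bv$.

\begin{lemma}\label{lem:shape}
Let $(a,b)\in\{(E,\Omega),(\Omega,E)\}$.
\begin{enumerate}
\item[(i)] $\bv\in\cP(a,b)$ if and only if $\theta_\bv\le\lambda$ and $F(x)-F_\bv(x)\le ax$ for all $x\in[\lambda_a,\theta_\bv)$.
\item[(ii)] In \eqref{eq:P}, it suffices to impose the constraints at the levels $\lambda$, $\lambda_a$ and $\mu_n\in(\lambda_a,\lambda)$. The level $\lambda_a$ may be left out of this list if $\lambda_a<\min_n\mu_n$.
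\item[(iii)] Let $\theta\le\lambda$ and $\kappa_a(\cT)\le a$. If $v_n=\min(\mu_n,\theta)$ for all $n\notin\cT$ and $F_\bv(\theta)\ge1+b\theta$, then $\bv\in\cP(a,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The constraint at level $x=\lambda_{a+k}$ reads $\max_{y\le x}(F_\bv(y)-ky)\ge1$. For $k=b$ it says that $\theta_\bv\le\lambda$. Assume this. If $x\ge\theta_\bv$, the constraint holds with $y=\theta_\bv$, because $k\le b$. If $x<\theta_\bv$, then $F_\bv(y)-ky$ increases on $[0,x]$, so the constraint says that $F_\bv(x)\ge1+kx$. By \eqref{eq:level}, this is $F(x)-F_\bv(x)\le ax$.

(ii) Let $h(x)=F(x)-F_\bv(x)-ax$. By the proof of (i), the listed constraints give $\theta_\bv\le\lambda$ and $h\le0$ at each listed level below $\theta_\bv$. Also $h(\theta_\bv)=F(\theta_\bv)-(a+b)\theta_\bv-1\le0$. Between two consecutive such points, $F$ is affine and $F_\bv$ is concave, so $h$ is convex. Thus $h\le0$ on $[\lambda_a,\theta_\bv)$. If $\lambda_a<\min_n\mu_n$, start from $h(0)=0$ in place of $h(\lambda_a)\le0$.

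(iii) We have $\theta_\bv\le\theta\le\lambda$. For $\lambda_a\le x\le\theta$,
\[
F(x)-F_\bv(x)\le\sum_{n\in\cT}\min(\mu_n,x)\le\kappa_a(\cT)\,x\le ax.
\]
Now apply (i).
\end{proof}

\begin{lemma}\label{lem:integer}
Let $E,\Omega\ge1$. In an upload-optimal scheme, every steady-state read load satisfies the inequalities of $\cP(E,\Omega)$ with integer $k$. In a download-optimal scheme, if $\bu$ is the load of an $X$-secure update and $|\cX|\le X$, then $\bu_{\setminus\cX}$ satisfies the inequalities of $\cP(\Omega,E)$ with integer $k$.
\end{lemma}
\begin{proof}
Fix $k\in\{0,\dots,\Omega\}$. A steady-state read of an upload-optimal scheme is preceded by a $k$-secure update whose load $\bu$ has sum at most $C_{E+k}(\emptyset)$. Since $E+k\ge1$, \eqref{eq:basic} and Lemma \ref{lem:water} give $\bu\wedge\bmu=\bmu\wedge\lambda_{E+k}$. The read load satisfies $\bd\le\bmu$, so Lemma \ref{lem:int} gives $\Sigma_k(\bd\wedge\bmu\wedge\lambda_{E+k})\ge1$.

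For the second claim, fix $k\in\{0,\dots,E\}$ and any $\cD$ of size $k$. After the given update, bring the system to steady state and execute a read with dropout set $\cD$ and cost at most $C_\Omega(\cD)$. Since $\Omega\ge1$, \eqref{eq:basic} and Lemma \ref{lem:water} show that its load is $\bmu_{\setminus\cD}\wedge\theta_\Omega(\cD)$. Removing $k$ servers lowers $F(x)$ by at most $kx$, so $\theta_\Omega(\cD)\le\lambda_{\Omega+k}$. Lemma \ref{lem:int} now gives
\[
\sum_{n\notin\cD\cup\cX}\min(u_n,\mu_n,\lambda_{\Omega+k})\ge1.
\]
Minimizing over $\cD$ proves the claim.
\end{proof}

We can now prove the remaining converse statements.

\begin{proof}{\bf (Maximality, Theorem \ref{thm:main}(b))}
We show that for every $\bv\notin\cP(a,b)$ there is $\bv'\in\cP(b,a)$ with $\sum_n\min(v_n,v_n')<1$. Both claims then follow from Lemma \ref{lem:int}. For the first, take $\bv=\bd$. For the second, take $\bv=\bu_{\setminus\cX}$ for a set $\cX$ that witnesses $\bu\notin\cP_u(X)$.

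Suppose first that the constraint at level $\lambda$ fails. Then some $\cT$ of size $b$ has $\sum_{n\notin\cT}\min(v_n,\mu_n,\lambda)<1$. Take $\bv'=\bmu_{\setminus\cT}\wedge\lambda$. Since $F_{\bv'}(\lambda)\ge F(\lambda)-b\lambda=1+a\lambda$, Lemma \ref{lem:shape}(iii) gives $\bv'\in\cP(b,a)$.

Otherwise, by Lemma \ref{lem:shape}(i), there is a level $x=\lambda_{a+k}<\theta_\bv\le\lambda$ with $F_\bv(x)<1+kx$. Here $0\le k<b$. Choose a set $\cT$ of $b$ servers with $\min(v_n,\mu_n)\ge\theta_\bv$. Put $v_n'=(1-k/b)x$ for $n\in\cT$, and $v_n'=\min(\mu_n,x)$ elsewhere. Then $F_{\bv'}(x)=F(x)-kx=1+ax$, so $\bv'\in\cP(b,a)$ by Lemma \ref{lem:shape}(iii). Finally, $\sum_n\min(v_n,v_n')=F_\bv(x)-kx<1$.

{\bf (Exactness, Theorem \ref{thm:main}(c) and Corollary \ref{cor:partial})}
If the capacities are aligned, \eqref{eq:level} shows that every level listed in Lemma \ref{lem:shape}(ii) has an integer index. So Lemma \ref{lem:integer} proves Theorem \ref{thm:main}(c).

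In the partially constrained setting, $F(x)=Nx$ for $x\le1/K_c$, and $F(x)=S/K_c+(N-S)x$ afterwards. This gives the stated $\lambda_k$, and $\lambda\ge1/K_c$. By Lemma \ref{lem:shape}(ii), only the levels $\lambda$ and $\max(\lambda_a,1/K_c)$ are needed. They correspond to $k=b$ and $k=(N-a-K_c)^+$. The formula for $\cP_u(X)$ follows because $\min_{|\cX|\le X}\Sigma_k(\bv_{\setminus\cX})=\Sigma_{k+X}(\bv)$ for integer $k$. The last sentence of the corollary combines Theorem \ref{thm:main}(c) with Theorem \ref{thm:main}(a), which is proved in the next section.

{\bf (Necessity of \eqref{eq:dropr} and \eqref{eq:dropu})}
By \eqref{eq:level}, every set $\cT$ satisfies
\[
\sum_{n\notin\cT}\min(\mu_n,\lambda_a)=1+\lambda_a\big(a-\kappa_a(\cT)\big).
\]
Loads vanish on $\cD$, and every read protocol must work in steady state. Lemma \ref{lem:integer} with $k=0$ therefore gives $\kappa_E(\cD)\le E$ for reads. For updates, it gives $\kappa_\Omega(\cD\cup\cX)\le\Omega$ whenever $|\cX|\le X$. More than $\Omega$ servers have weight one, so no such $\cD\cup\cX$ contains all of them. We can thus choose $\cX$ to consist of $X$ servers of weight one outside $\cD$, and \eqref{eq:dropu} follows.
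\end{proof}

\section{Achievability Proofs}
We first explain the dimension count behind the code in an example. The proof of Theorems \ref{thm:main}(a) and \ref{thm:drop} follows it.

\subsection{Motivating Example}
Take the parameters of Remark \ref{rem:ex} and a message of $18$ symbols. Servers $1,2$ store $3$ symbols each, and the others store $12$. The encoder runs in $12$ stages and keeps a state, which is initially the message. Stage $j$ mixes the state with fresh noise, outputs the $j$-th symbol of every server that has one, and passes on a new state. Eight noise symbols enter at stage $1$, and two enter at each of the stages $5,\dots,12$. The successive states have dimensions
\[
27,\ 20,\ 13,\ 8,\ 7,\ 6,\ \dots,\ 1,\ 0.
\]

An updater with no dropouts and $X=0$ chooses the first eight noise symbols so that the state after stage $4$ vanishes. It uploads $(3,3,4,4,4,4,4)$ symbols, at the optimal cost $13/9$.

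A reader who takes prefixes of lengths $(1,1,0,8,8,8,8)$ obtains $34$ equations in $18+16$ unknowns. After stages $1,\dots,8$, the unknowns introduced so far outnumber its equations by
\[
20,\ 16,\ 12,\ 8,\ 6,\ 4,\ 2,\ 0.
\]
Each excess fits into the state, so it can be carried to later symbols, and generic mixing makes the system invertible. The prefix lengths $(0,0,0,9,9,9,9)$ also give as many equations as unknowns. However, the excess after stage $4$ is then $10$, which does not fit. This load lies in the read polyhedron of \cite{ZJJ}, but not in $\cP_r$.

\subsection{General Scheme}
\subsubsection{Construction of the Storage}
The finite capacities and the levels $\theta_k(\cD)$ of Lemma \ref{lem:water} form a finite set of rational numbers. This set includes $\lambda_E$, $\lambda_\Omega$ and $\lambda$. Let $\ell_0$ be a common denominator, let $\ell$ be a multiple of $\ell_0$, and put $m=\ell\lambda$. We work over $\mathbb F=\mathbb F_{q^\nu}$, with $\nu$ chosen below. We take $L=\nu\ell$ and regard messages and increments as elements of $\mathbb F^\ell$.

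A \emph{cell} $(n,i)$ is the $i$-th position at Server $n$, and it holds one element of $\mathbb F$. For $0\le j\le m$, let
\[
\cL_j=\{(n,i):\ n\in[N],\ 1\le i\le\min(j,\ell\mu_n)\},
\]
so that $|\cL_j|=\ell F(j/\ell)$. The storage occupies $\cL_m$, which respects the capacities. Put $\rho_0=\epsilon_0=0$ and
\[
\rho_j=\Omega\max(j,\ell\lambda_\Omega),\qquad \epsilon_j=E\max(j,\ell\lambda_E),\qquad j\in[m].
\]
The state dimensions are
\begin{align}\label{eq:state}
s_j=\ell+\rho_j+\epsilon_j-|\cL_j|,\qquad 0\le j\le m.
\end{align}
We have $s_0=\ell$. Also $s_j\ge0$, because $F(x)\le1+(E+\Omega)x$ for $x\le\lambda$.

Given $\mathbf w\in\mathbb F^\ell$ and noise vectors $\mathbf z_j\in\mathbb F^{\rho_j-\rho_{j-1}}$, set $\bm\sigma_0=\mathbf w$ and
\begin{align}\label{eq:enc}
\begin{bmatrix}\mathbf y_j\\ \bm\sigma_j\end{bmatrix}
=\mathbf M_j\begin{bmatrix}\bm\sigma_{j-1}\\ \mathbf z_j\end{bmatrix},\qquad j\in[m].
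\end{align}
Here $\bm\sigma_j\in\mathbb F^{s_j}$, and $\mathbf y_j$ fills the cells of $\cL_j\setminus\cL_{j-1}$. We call $(\mathbf y_1,\dots,\mathbf y_m)$ a \emph{codeword for} $\mathbf w$. The states are not stored. The initial storage is any codeword for $\mathbf W^{(0)}$, and at every slot the storage will be a codeword for $\mathbf W^{(t)}$.

Call $\cA\subset\cL_m$ \emph{readable} if, for some $J\in[m]$,
\begin{align}\label{eq:readable}
|\cA\cap\cL_J|\ge\ell+\rho_J\quad\text{and}\quad|\cL_j\setminus\cA|\le\epsilon_j\ \text{ for all }j<J.
\end{align}
Call $\cB\subset\cL_m$ \emph{writable} if, for some $J\in[m]$,
\begin{align}\label{eq:writable}
|\cB\cap\cL_J|\ge\ell+\epsilon_J\quad\text{and}\quad|\cL_j\setminus\cB|\le\rho_j\ \text{ for all }j<J.
\end{align}

\begin{lemma}\label{lem:code}
For all large $\nu$, there are matrices $\mathbf M_1,\dots,\mathbf M_m$ over $\mathbb F$ with the following two properties. The restriction of a codeword for $\mathbf w$ to any readable set determines $\mathbf w$. For every $\mathbf w$ and every writable set, some codeword for $\mathbf w$ is supported in that set.
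\end{lemma}
\begin{proof}
Treat the matrix entries as indeterminates. To each readable or writable set we attach a nonzero polynomial over $\mathbb F_q$ whose nonvanishing gives the required property. The product of these finitely many polynomials is nonzero. It therefore has a nonvanishing point over $\mathbb F_{q^\nu}$ once $q^\nu$ exceeds its degree.

\emph{Readable sets.} Take the least $J$ that satisfies the first inequality in \eqref{eq:readable}. The second condition still holds for this $J$. For $0\le j<J$, put $p_j=\ell+\rho_j-|\cA\cap\cL_j|$. Then $p_0=\ell$, and $p_j>0$ by minimality. By \eqref{eq:state},
\[
s_j-p_j=\epsilon_j-|\cL_j\setminus\cA|\ge0.
\]
We specialize the matrices to zeros and ones, so that they only copy symbols. At stage $j\le J$, call the first $p_{j-1}$ entries of $\bm\sigma_{j-1}$ and all entries of $\mathbf z_j$ \emph{active}. For $j<J$, the number of active symbols is
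\[
p_{j-1}+\rho_j-\rho_{j-1}=|\cA\cap(\cL_j\setminus\cL_{j-1})|+p_j.
\]
Copy them bijectively to the stage-$j$ cells in $\cA$ and the first $p_j$ entries of $\bm\sigma_j$. At stage $J$ there are $\ell+\rho_J-|\cA\cap\cL_{J-1}|$ active symbols. By \eqref{eq:readable}, they can be copied to distinct stage-$J$ cells in $\cA$.

Every entry of $(\mathbf w,\mathbf z_1,\dots,\mathbf z_J)$ now appears in $\cA\cap\cL_J$. So the linear map from these inputs to the contents of $\cA\cap\cL_J$ has a minor of order $\ell+\rho_J$ that is a nonzero polynomial. These cells do not depend on later noise. Whenever the minor does not vanish, they determine $\mathbf w$.

\emph{Writable sets.} Take the least $J$ that satisfies the first inequality in \eqref{eq:writable}. For $0\le j<J$, now put $p_j=\rho_j-|\cL_j\setminus\cB|\ge0$. Then $p_0=0$, and by minimality
\[
s_j-p_j=\ell+\epsilon_j-|\cB\cap\cL_j|>0.
\]
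Define the active symbols as before. For $j<J$, their number is $|(\cL_j\setminus\cL_{j-1})\setminus\cB|+p_j$. Copy them bijectively to the stage-$j$ cells outside $\cB$ and the first $p_j$ entries of $\bm\sigma_j$. At stage $J$ there are $\rho_J-|\cL_{J-1}\setminus\cB|$ active symbols, and
\[
\rho_J-|\cL_J\setminus\cB|-s_J=|\cB\cap\cL_J|-\ell-\epsilon_J\ge0.
\]
So distinct active symbols can be copied to all stage-$J$ cells outside $\cB$ and to all entries of $\bm\sigma_J$.

The cells of $\cL_J\setminus\cB$ and the entries of $\bm\sigma_J$ now hold distinct noise symbols. Hence the linear map from $(\mathbf z_1,\dots,\mathbf z_J)$ to these outputs, at $\mathbf w=\mathbf 0$, has a minor of order $|\cL_J\setminus\cB|+s_J$ that is a nonzero polynomial. Whenever this minor does not vanish, the map is onto. For any $\mathbf w$, we can then choose $\mathbf z_1,\dots,\mathbf z_J$ so that all these outputs vanish. Set $\mathbf z_j=\mathbf 0$ for $j>J$. By \eqref{eq:enc}, all later cells vanish too, so the codeword is supported in $\cB$.
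\end{proof}

Fix such matrices. For $\bv$ with $\ell\bv$ integral, let $\mathcal C(\bv)=\{(n,i)\in\cL_m: i\le\ell v_n\}$. This set is a prefix at each server.

\begin{lemma}\label{lem:prefix}
Let $\ell\bv$ be integral. If $\bv\in\cP(E,\Omega)$, then $\mathcal C(\bv)$ is readable. If $\bv\in\cP(\Omega,E)$, then $\mathcal C(\bv)$ is writable.
\end{lemma}
\begin{proof}
Let $\bv\in\cP(a,b)$ and $J=\lceil\ell\theta_\bv\rceil$. Since $F_\bv\le F$, we have $\lambda_b\le\theta_\bv\le\lambda$, so $\ell\lambda_b\le J\le m$. The function $F_\bv(x)-bx$ is affine on $[(J-1)/\ell,J/\ell]$, and its slope just to the left of $\theta_\bv$ is positive. It is therefore at least $1$ at $J/\ell$, which gives
\[
|\mathcal C(\bv)\cap\cL_J|=\ell F_\bv(J/\ell)\ge\ell+bJ=\ell+b\max(J,\ell\lambda_b).
\]

For $j<J$, put $x=j/\ell<\theta_\bv$. Then $|\cL_j\setminus\mathcal C(\bv)|=\ell(F(x)-F_\bv(x))$. If $x\ge\lambda_a$, this is at most $aj$ by Lemma \ref{lem:shape}(i). Suppose that $x<\lambda_a$. The function $F-F_\bv$ is nondecreasing, and $F_\bv(\lambda_a)\ge1$ by the constraint with $k=0$. So
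\[
F(x)-F_\bv(x)\le F(\lambda_a)-1=a\lambda_a.
\]
In both cases $|\cL_j\setminus\mathcal C(\bv)|\le a\max(j,\ell\lambda_a)$, and this set is empty for $j=0$. These bounds are \eqref{eq:readable} for $(a,b)=(E,\Omega)$ and \eqref{eq:writable} for $(a,b)=(\Omega,E)$.
\end{proof}

The regions are closed under increasing entries. After rounding up, we may therefore assume that $\ell\bd$ and $\ell\bu$ are integral. Only finitely many cell sets arise, so the scheme has finitely many protocols.

\subsubsection{Execution of the Read Operation}
For $\bd\in\cP_r$, the user downloads the cells of $\mathcal C(\bd)$. The load is at most $\bd$, and the user recovers $\mathbf W^{(t)}$ by Lemmas \ref{lem:code} and \ref{lem:prefix}.

Now let $\kappa_E(\cD)\le E$. Since $\lambda\ge\lambda_E$,
\[
\sum_{n\notin\cD}\min(\mu_n,\lambda)\ge F(\lambda)-\kappa_E(\cD)\lambda\ge1+\Omega\lambda.
\]
So $\theta=\theta_\Omega(\cD)$ exists and is at most $\lambda$. By Lemma \ref{lem:shape}(iii) with $\cT=\cD$, the vector $\bmu_{\setminus\cD}\wedge\theta$ lies in $\cP_r$. It needs no rounding, and its sum is $C_\Omega(\cD)$. This proves the read part of Theorem \ref{thm:drop}. It covers every $|\cD|\le E$, so the storage is $R_r$-recoverable and the scheme is download-optimal.

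\subsubsection{Execution of the Update Operation}
For $\bu\in\cP_u(X)$, the user draws a uniformly random codeword for $\bm\Delta^{(t)}$ among those supported in $\mathcal C(\bu)$. Such codewords exist by Lemmas \ref{lem:code} and \ref{lem:prefix}. Each server receives its cells in $\mathcal C(\bu)$ and adds them to its storage. The load is at most $\bu$, and servers with $u_n=0$ are untouched. By linearity, the new storage is a codeword for $\mathbf W^{(t)}+\bm\Delta^{(t)}$. No information about the past is used.

To check security, let $|\cX|\le X$. The set $\mathcal C(\bu_{\setminus\cX})$ is writable. So for each value of $\bm\Delta^{(t)}$, some codeword $\mathbf y^*$ for it is supported in $\mathcal C(\bu)$ and vanishes at the servers in $\cX$. The upload is distributed as $\mathbf y^*+\mathbf y^0$, where $\mathbf y^0$ is uniform among the codewords for $\mathbf 0$ supported in $\mathcal C(\bu)$. The servers in $\cX$ see only $\mathbf y^0$, whose law does not depend on $\bm\Delta^{(t)}$.

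Now let $\kappa_\Omega(\cD)+X\le\Omega$. As above, $\sum_{n\notin\cD}\min(\mu_n,\lambda)\ge1+(E+X)\lambda$. So $\theta=\theta_{E+X}(\cD)$ exists and is at most $\lambda$. Put $\bu=\bmu_{\setminus\cD}\wedge\theta$. For $|\cX|\le X$, the entries of $\bu_{\setminus\cX}$ sum to at least $1+E\theta$, and $\kappa_\Omega(\cD\cup\cX)\le\Omega$. Lemma \ref{lem:shape}(iii) with $\cT=\cD\cup\cX$ gives $\bu\in\cP_u(X)$. This vector needs no rounding, and its sum is $C_{E+X}(\cD)$. In particular, the scheme is upload-optimal. This completes the proofs of Theorems \ref{thm:main} and \ref{thm:drop}. \hfill$\square$

\subsection{Scheme for Theorem \ref{thm:pair}}
Assume \eqref{eq:pair}, and replace $\bd,\bu$ by $\bd\wedge\bmu,\bu\wedge\bmu$. Choose $\ell$ so that $\ell\bd$ and $\ell\bu$ are integral. We again regard the message as an element of $\mathbb F^\ell$, for a large extension $\mathbb F$ of $\mathbb F_q$. Let $\cA$ and $\cB$ consist of the first $\ell d_n$ and the first $\ell u_n$ cells of each Server $n$. By \eqref{eq:pair}, $\cA$ has at least $\ell$ cells outside any $\Omega$ servers, $\cB$ has at least $\ell$ cells outside any $E$ servers, and $|\cA\cap\cB|\ge\ell$.

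\subsubsection{Construction of the Storage}
Let $\mathbf H$ have $\ell$ rows and one column for each cell of $\cA\cup\cB$, with zero columns outside $\cA$. Let $\mathbf G$ have $\ell$ columns and one row for each such cell, with zero rows outside $\cB$. We require that any $\ell$ columns of $\mathbf H$ in $\cA$ are independent, that any $\ell$ rows of $\mathbf G$ in $\cB$ are independent, and that $\mathbf{HG}$ is invertible. Each requirement is the nonvanishing of nonzero polynomials; for the last one this uses $|\cA\cap\cB|\ge\ell$. So all of them can be met over a large $\mathbb F$. After replacing $\mathbf G$ by $\mathbf G(\mathbf{HG})^{-1}$, we also have $\mathbf{HG}=\mathbf I$.

The cells of $\cA\cup\cB$, which respect the capacities, hold
\[
\mathbf Y=\mathbf G\mathbf w+\mathbf y,\qquad\text{where }\ \mathbf W^{(t)}=\mathbf w+\mathbf H\mathbf y=\mathbf H\mathbf Y.
\]
The unconstrained servers also hold a Shamir sharing \cite{Sha} of $\mathbf y$. That is, fix distinct nonzero $x_1,\dots,x_N\in\mathbb F$. An unconstrained Server $n$ stores $\mathbf f(x_n)$, where $\mathbf f$ is a vector polynomial of degree at most $\Omega$ with $\mathbf f(0)=\mathbf y$. Initially $\mathbf w=\mathbf W^{(0)}$, $\mathbf y=\mathbf 0$ and $\mathbf f=\mathbf 0$.

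\subsubsection{Execution of the Read Operation}
The read of load at most $\bd$ downloads $\mathbf Y$ on $\cA$ and computes $\mathbf H\mathbf Y$.

For an arbitrary $\cD$ with $|\cD|\le E$, the user downloads everything available. At least $\Omega+1$ unconstrained servers respond, so the user learns $\mathbf y$. It then knows $\mathbf G\mathbf w$ on at least $\ell$ cells of $\cB$. This determines $\mathbf w$, and hence the message.

\subsubsection{Execution of the Update Operation}
The update of load at most $\bu$ adds $\mathbf G\bm\Delta^{(t)}$ to $\mathbf Y$.

For arbitrary $(\cD,X)$ with $|\cD|+X\le\Omega$, the user draws $\mathbf y'$ uniformly among the solutions of $\mathbf H\mathbf y'=\bm\Delta^{(t)}$ supported on the cells of $\cA$ outside $\cD$. It then draws $\mathbf f'$ uniformly among the polynomials of degree at most $\Omega$ with $\mathbf f'(0)=\mathbf y'$ and $\mathbf f'(x_n)=\mathbf 0$ for $n\in\cD$. The servers add their cells of $\mathbf y'$ to $\mathbf Y$, and the unconstrained servers add $\mathbf f'(x_n)$ to their shares. This preserves the form of the storage and leaves $\cD$ untouched.

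Let $|\cX|\le X$. Since $1+|\cD\cup\cX|\le\Omega+1$, the values $\mathbf f'(x_n)$, $n\in\cX\setminus\cD$, are jointly uniform and independent of $(\mathbf y',\bm\Delta^{(t)})$. At least $\ell$ cells of $\cA$ lie outside $\cD\cup\cX$, so for every increment some admissible $\mathbf y'$ vanishes on $\cX$. The coset argument of the general scheme then shows that the restriction of $\mathbf y'$ to $\cX$ is independent of $\bm\Delta^{(t)}$. The update is therefore $X$-secure, and Theorem \ref{thm:pair} is proved. \hfill$\square$

\section{Conclusion}
The per-server loads of reads and updates in RDCDS constrain each other, even though their totals can be minimized simultaneously. For partially storage constrained servers with $E,\Omega\ge1$, we found the exact load regions of cost-optimal schemes and achieved them with one code. For arbitrary rational capacities, we found a maximal pair of regions and, for $E,\Omega\ge1$, the exact dropout sets that cost-optimal schemes can tolerate.

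Three questions remain open. For capacities that are not aligned, we have not shown that every cost-optimal scheme stays within our regions. We have not determined the analogue of Theorem \ref{thm:pair} for $X>0$ or for $S\ge K_c$. Finally, our matrices are generic over an extension field, and an explicit construction over a small field would be useful.

\end{document}
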